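# On the query complexity of approximate recovery from mixture of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of $\ell$ unknown $k$-sparse unit vectors in $\mathbb R^n$ answers each query with the sign of its inner product with a random member. Polyanskii (2021) showed that, if no support contains another and the non-zero entries are bounded away from zero, all vectors can be recovered with precision $\epsilon$ in one or two stages. We determine how far these results can be improved. Let $t=\lfloor\log_2\ell\rfloor$ and $u=\lfloor\log_2(2\ell/3)\rfloor$. For fixed $\ell\ge6$, up to factors polylogarithmic in $n/\epsilon$, the two-stage query complexity has three regimes:

- $k^2(k\epsilon)^{-1/(u+1)}$ for $\epsilon\ge1/k$;
- $k/\epsilon$ for $k^{-t}\le\epsilon\le1/k$;
- $k^{1+t/2}\epsilon^{-1/2}$ for $\epsilon\le k^{-t}$.

In the same sense, the single-stage complexity is $k^{t+1}/\epsilon$ for fixed $\ell\ge2$. If the supports are given and $k>\ell$, the $r$-stage complexity is $k\ell^3\epsilon^{-1/r}$. We assume that $k\ge4\log_2\ell$ and that $\epsilon$ is below a small constant. The lower bounds allow arbitrary real queries. They require that small entries be permitted: inverse polynomial in $k/\epsilon$ when $\ell$ and $r$ are fixed.

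## 1 Introduction

In 1-bit compressed sensing, a sparse unit vector is estimated from the signs of linear measurements. Up to logarithmic factors, $k/\epsilon$ non-adaptive measurements are necessary and sufficient for precision $\epsilon$ [1, 7]. Adaptive measurements can make the error decay exponentially [2].

Gandikota, Mazumdar and Pal [5] introduced a version with $\ell$ unknown vectors, where each response comes from a random vector whose identity is hidden. They gave single-stage and two-stage algorithms for families in which every vector has a private coordinate, and asked for lower bounds that capture the dependence on $\ell$. Li and Mazumdar [8] recently improved support recovery for such families. Without any assumption, the supports can be found with $\mathcal O(\ell^3(\ell k)^{\log\ell+2}\log^2n)$ non-adaptive queries [6]. The underlying hypergraph problem needs only $\mathcal O(k\ell\log n)$ exact counting queries if the number of stages is unrestricted [3].

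The closest work to ours is that of Polyanskii [9], who replaced private coordinates by the much weaker requirement that no support contains another. His two-stage algorithm finds the supports and then spends about $k\ell^3/\epsilon$ queries on the entries. For fixed $\ell$, it uses about $k^{\ell+1}+k/\epsilon$ queries in total, and his single-stage algorithm uses about $k^{\ell+2}/\epsilon$. We know of no lower bound for this problem beyond counting arguments and those for a single vector.

### 1.1 Our contribution and technique

Under the assumption of [9], we find the optimal exponents of $k$ and $\epsilon$ for one stage (fixed $\ell\ge2$) and for two stages (fixed $\ell\ge6$). We also show that the term $k\ell^3/\epsilon$ is optimal for a single stage with known supports, when $k>\ell$.

Our examples consist of blocks of $2^s$ vectors. Half of the vectors in a block are close to some direction, and half are close to the opposite one. Their supports differ in a few coordinates, called tags, following the parity pattern of a null design [4]. The signs in a block cancel unless the query is larger on $s$ tags than on the coordinates to be learned. An algorithm therefore has to locate the tags or hit them by chance.

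For two stages, we hide the tags among decoy coordinates. Another $2^{s-1}$ vectors make a tag and a decoy indistinguishable when probed alone. This takes $3\cdot2^{s-1}$ vectors, which explains the exponent $\lfloor\log(2\ell/3)\rfloor$. A matching algorithm shows that fewer vectors cannot achieve the same effect. Unlike the algorithms of [5, 9], it does not find the supports at the first stage.

### 1.2 Outline

Sec. 2 fixes the model and Sec. 3 states the theorems. Upper bounds are proved in Sec. 4 and lower bounds in Sec. 5. Sec. 6 lists the remaining questions. Four auxiliary lemmas are proved in the supplementary material.

## 2 Problem statement

We write $\log$ for the binary logarithm, $\boldsymbol e_v$ for a coordinate vector, and $\boldsymbol x_V$ for the restriction of $\boldsymbol x$ to $V$. As in [5, 9], $\mathrm{sign}(0)=1$.

Let $\mathcal B=\{\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(\ell)}\}$ consist of unit vectors in $\mathbb R^n$ whose supports $S_1,\dots,S_\ell$ have size at most $k$. The response to a query $\boldsymbol x\in\mathbb R^n$ is $\mathrm{sign}\langle\boldsymbol x,\boldsymbol\beta^{(i)}\rangle$, where $i\in[\ell]$ is drawn uniformly and independently for each query. Its mean is $\mu(\boldsymbol x)/\ell$, where
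$$\mu(\boldsymbol x):=\sum_{i=1}^{\ell}\mathrm{sign}\langle\boldsymbol x,\boldsymbol\beta^{(i)}\rangle .$$

**Assumption 1** ([9]). We have $S_i\not\subseteq S_j$ for $i\ne j$, and all non-zero entries have absolute value at least a known $\delta>0$.

**Problem 1** ($\epsilon$-approximate recovery). For every $\mathcal B$ satisfying Assumption 1, output with probability at least $1-1/n$ a list of $\ell$ $k$-sparse vectors which, in some order, are within Euclidean distance $\epsilon$ of $\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(\ell)}$.

An $r$-stage algorithm may be randomized, and the queries of a stage may depend on the responses of earlier stages. Let $q_r$ be the least worst-case total number of queries of an $r$-stage algorithm for Problem 1. Let $q_r^*$ be the same quantity when the supports are given in advance.

Throughout the paper,
$$\ell\ge2,\qquad k\ge4\log\ell,\qquad k\ell\le n,\qquad 20\le L:=\ln(1/\epsilon)\le n,\tag{1}$$
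and
$$t:=\lfloor\log\ell\rfloor,\qquad u:=\lfloor\log(2\ell/3)\rfloor .$$
The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $n/\epsilon$. A subscript $\ell$ allows the constant to depend on $\ell$.

## 3 Our results

Our main result describes two-stage recovery.

**Theorem 1** (Two-stage recovery). *Assume (1) and define*
$$\Phi:=\begin{cases}k^2(k\epsilon)^{-1/(u+1)},&\epsilon\ge1/k,\\ k/\epsilon,&k^{-t}\le\epsilon\le1/k,\\ k^{1+t/2}\epsilon^{-1/2},&\epsilon\le k^{-t}.\end{cases}$$
*Suppose that $\ell\ge6$ or $\epsilon\le1/k$. Then $q_2=\tilde{\mathcal O}_\ell(\Phi)$. If $\delta\le(\epsilon/(k\ell))^{12}$, then also $q_2=\Omega_\ell(\Phi)$.*

For example, six vectors at constant precision take $k^{5/3}$ queries, up to logarithmic factors. The next bounds match up to a factor $\tilde{\mathcal O}(\ell^9)$, even when $\ell$ grows.

**Theorem 2** (Single-stage recovery). *Under (1),*
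$$q_1=\tilde{\mathcal O}\left(\Big(\frac{4k}{t}\Big)^{t}k\ell^3\Big(\ell+\frac1\epsilon\Big)\right).$$
*If $\delta\le(\epsilon/k^t)^8$, then*
$$q_1=\Omega\left(\Big(\frac{k}{6t}\Big)^{t}\frac k\epsilon\right).$$

Finally, we determine the cost of learning the entries once the supports are known.

**Theorem 3** (Recovery with given supports). *Assume (1), and let $s$ be the least positive integer with $2^s\binom{\lfloor k/2\rfloor}{s}\ge\ell$. For every $r\ge1$, we have $q_r^*=\tilde{\mathcal O}(k\ell^3\epsilon^{-1/r})$. If $\delta\le(\epsilon/(k\ell))^{8r}$, then*
$$q_r^*=\Omega\big(16^{-s}\,k\ell^3\,r(\epsilon^{-1/r}-1)\big).$$

Here $s=1$ when $k>\ell$, and $s$ is bounded when $k\ge\ell^{\Omega(1)}$.

| Result | One stage | Two stages |
|---|---|---|
| [9, Theorems 2 and 3], upper bounds | $k^{\ell+2}/\epsilon$ | $k^{\ell+1}+k/\epsilon$ |
| [6] followed by the second stage of [9] | – | $k^{\log\ell+2}+k/\epsilon$ |
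| Theorems 1 and 2, upper and lower bounds | $k^{t+1}/\epsilon$ | $\Phi$ |

Table 1: Query complexity for fixed $\ell\ge6$, without polylogarithmic factors.

**Remark 1.** The guarantees of [9] cover $\delta=e^{-n}$. For large $n$, this value meets all three conditions on $\delta$ whenever $k\ell=o(n)$, $L=o(n)$ and $r$ is constant.

## 4 Recovery algorithms

In this section, "with high probability" means with probability $1-n^{-K}$ for a constant $K$ that we may take as large as needed. Any precision $\epsilon\le1/2$ is allowed here.

### 4.1 Evaluating sums of signs

By Hoeffding's inequality and rounding, $T$ values of the integer function $\mu$ can be found exactly, with high probability, by repeating each query $\mathcal O(\ell^2\log(nT))$ times. We call this an *evaluation*. In all our algorithms it costs $\tilde{\mathcal O}(\ell^2)$ queries.

We use two devices from [5, 9]. The first is the *piercing number* $\mathrm{pir}(I):=|\{i:S_i\cap I\ne\emptyset\}|$. If $\boldsymbol x$ is Gaussian on $I$ and zero elsewhere, then almost surely
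$$\mathrm{pir}(I)=\ell-\tfrac12\big(\mu(\boldsymbol x)+\mu(-\boldsymbol x)\big).$$

The second uses large entries to silence some vectors. Given $\boldsymbol x$ and $I\subseteq[n]$, put $\Lambda=2(k+\|\boldsymbol x\|_2)/\delta$ and $\boldsymbol h=\sum_{v\in I}\Lambda^v\boldsymbol e_v$. If $S_i$ meets $I$, the largest element of $S_i\cap I$ determines the signs of both $\langle\boldsymbol h,\boldsymbol\beta^{(i)}\rangle$ and $\langle\boldsymbol h+\boldsymbol x,\boldsymbol\beta^{(i)}\rangle$. Hence
$$\mu(\boldsymbol h+\boldsymbol x)-\mu(\boldsymbol h)=\sum_{i:\,S_i\cap I=\emptyset}\big(\mathrm{sign}\langle\boldsymbol x,\boldsymbol\beta^{(i)}\rangle-1\big).\tag{2}$$

**Lemma 1** (Gaussian queries, [7, Theorem 2]). *Let $\boldsymbol\beta\in\mathbb R^k$ be a unit vector, and draw $\mathcal O(\epsilon^{-1}(k\log(k/\epsilon)+\log n))$ standard Gaussian vectors. With high probability, every unit vector that has the same signs as $\boldsymbol\beta$ on them is within distance $\epsilon$ of $\boldsymbol\beta$.*

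**Definition 1.** A collection $\mathcal I$ of subsets of $[n]$ is *separating* if, for every non-zero $\boldsymbol c\in\{0,\pm1\}^\ell$, the function
$$f^{\boldsymbol c}(I):=\sum_i c_i\,\mathbb 1\{S_i\cap I=\emptyset\}$$
is non-zero at some $I\in\mathcal I$.

**Lemma 2.** *Given $\mathcal I$ alone, one can choose $\tilde{\mathcal O}(|\mathcal I|k/\epsilon)$ evaluations with the following property. If $\mathcal I$ is separating, then with high probability these evaluations and the supports determine $\mathcal B$ with precision $\epsilon$.*

*Proof.* Draw as many Gaussian vectors $\boldsymbol x\in\mathbb R^n$ as Lemma 1 requires, and evaluate (2) for each $\boldsymbol x$ and each $I\in\mathcal I$. For fixed $\boldsymbol x$, two different sign patterns satisfying these equations would differ by some $2\boldsymbol c$ with $f^{\boldsymbol c}=0$ on $\mathcal I$. So all individual signs are determined, and Lemma 1 applies on each support. □

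**Lemma 3** (Refinement). *If the supports are known, one stage of $\tilde{\mathcal O}(k\ell/\epsilon)$ evaluations gives precision $\epsilon$ with high probability. If unit estimates on these supports with precision $\epsilon_1\in[\epsilon,1/2]$ are also known, then $\tilde{\mathcal O}(k\ell\epsilon_1/\epsilon)$ evaluations suffice.*

### 4.2 Constructing separating collections

Consider a function $f(I)=\sum_S c_S\mathbb 1\{S\cap I=\emptyset\}$ with distinct sets $S$ and non-zero coefficients. We call these sets its *terms*. A coordinate *splits* $f$ if it lies in some but not all terms. Let $f_v$ be the part of the sum over terms containing $v$, and let $f_{\bar v}=f-f_v$. Then
$$f(I\cup\{v\})=f_{\bar v}(I),\qquad f(I)-f(I\cup\{v\})=f_v(I).\tag{3}$$

A random set of *density* $p$ contains each element independently with probability $p$. The next lemma uses the standard halving argument for sparse polynomials; compare [6, 11].

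**Lemma 4.** *Let $f$ have $w\ge1$ terms, each of size at most $k$. Then $f(I)\ne0$ for some $I$ with $|I|\le\lfloor\log w\rfloor$. A random $I$ of density $p\le1/2$ satisfies $f(I)\ne0$ with probability at least $p^{\lfloor\log w\rfloor}(1-p)^k$.*

*Proof.* The case $w=1$ is clear. Otherwise some $v$ splits $f$. Take one of $f_v,f_{\bar v}$ with at most $w/2$ terms, and delete $v$ from its terms to get $f'$. If $f'(I)\ne0$, then (3) shows that $f$ is non-zero at $I\setminus\{v\}$ or at $I\cup\{v\}$. Since $f'$ ignores $v$, both claims follow by induction. □

Let $U=\bigcup_iS_i$. The *degree* of $v$ is $\mathrm{pir}(\{v\})$. Two coordinates of $U$ are *twins* if they lie in the same supports. A set $X\subseteq U$ is *representative* if it meets every class of twins.

**Lemma 5** (Partial clustering). *For $1\le M\le k$, one stage of $\tilde{\mathcal O}(k^2\ell^2/M)$ evaluations finds, with high probability, the set $U$, all degrees, and a partition of $U$ into at most $2^\ell M$ parts, each consisting of twins.*

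By Lemma 4, the subsets of size at most $t$ of a representative set form a separating collection. Knowing the degrees lowers the exponent from $t$ to $u$.

**Lemma 6.** *Given a representative set $X$ and its degrees, one can draw $\tilde{\mathcal O}_\ell(|X|^u)$ sets that form a separating collection with high probability.*

*Proof.* Let $X_j$ consist of the elements of $X$ of degree $j$. For each $j\in[\ell]$ and each density $2^{-i}$ with $1\le i\le\log n+2$, draw $\mathcal O(\ell+\log n)$ random subsets $J$ of $X_j$. This is isolation as in [12]: at a suitable density, $J$ meets a fixed non-empty subset of $X_j$ in exactly one point with probability at least $1/8$. Our collection consists of all sets $I$ and $I\cup J$ with $I\subseteq X$ and $|I|\le u$.

Fix $f=f^{\boldsymbol c}$ with $\boldsymbol c\ne0$. The sets supplied by Lemma 4 can be taken inside $X$, by dropping coordinates outside $U$ and replacing the others by twins. If $f$ has fewer than $2^{u+1}$ terms, we are done. Otherwise some $v\in X$ splits $f$. If $f_{\bar v}$ has fewer than $2^u$ terms, then Lemma 4 and (3) give $f(I\cup\{v\})\ne0$ with $|I|\le u-1$.

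In the remaining case, $v$ misses at least $2^u$ supports. Since $\ell<3\cdot2^u$, its degree $j$ is less than $2^{u+1}$. Let $X'$ be the set of elements of $X_j$ that lie in some term of $f$. It contains $v$, so with high probability some $J\subseteq X_j$ meets $X'$ in a single point $v'$. This holds for all $\boldsymbol c$ at once by the union bound. Now
$$f(I)-f(I\cup J)=f_{v'}(I),$$
and $f_{v'}$ has between $1$ and $j<2^{u+1}$ terms. By Lemma 4 this difference is non-zero for some $I\subseteq X$ with $|I|\le u$. □

### 4.3 Proof of the upper bound in Theorem 2

Put $p=t/k\le1/4$ and $\pi=(t/(4k))^t$. Since $(1-p)^k\ge4^{-t}$, a function with between $1$ and $\ell$ terms is non-zero at a set of density $p$ with probability at least $\pi$. Let $R$ be a large constant multiple of $(\ell+\log n)/\pi$.

*Supports.* Draw $\mathcal O(k\ell\log n)$ sets $J$ of density $1/(2k\ell)$ and find their piercing numbers. With high probability, every $v\in[n]$ lies in some $J$ with $J\cap U\subseteq\{v\}$. Then $[n]\setminus U$ is the union of the sets with piercing number zero. In the same stage, for each $J$, draw $R$ fresh sets $I$ of density $p$ and find $\mathrm{pir}(I)$ and $\mathrm{pir}(I\cup J)$.

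Let $H$ be the multiset of supports, and let $H'\ne H$ be another multiset of $\ell$ subsets of $U$ of size at most $k$. The difference $f$ of their piercing functions has at most $2\ell$ terms, and its coefficients sum to zero. So it is split by some number $\Delta\ge1$ of coordinates.

For each splitting $v$, one of $f_v,f_{\bar v}$ has at most $\ell$ terms. Apply (3) with a set $J$ satisfying $J\cap U=\{v\}$. Different $v$ use independent sets $I$, so $H'$ agrees with the data with probability at most $(1-\pi)^{R\Delta}$.

All terms of $f$ coincide outside the splitting coordinates. Thus $H'$ is determined by those coordinates, by $H\setminus H'$, and by the traces of the sets of $H'\setminus H$ on those coordinates. This leaves at most $n^\Delta2^\ell2^{\ell\Delta}$ candidates for each $\Delta$. By the union bound, with high probability only $H$ agrees with the data.

*Entries.* A further $R$ sets of density $p$ are separating except with probability $3^\ell(1-\pi)^R$. Apply Lemma 2 to them, again in the same stage. In total we make $\tilde{\mathcal O}(Rk(\ell+1/\epsilon))$ evaluations, which gives the bound. The algorithm also returns the supports. □

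### 4.4 Proofs of the upper bounds in Theorems 1 and 3

*Theorem 1 for $\epsilon\ge k^{-t}$.* Put $M=\lceil(k\epsilon)^{1/(u+1)}\rceil$, so that $M=1$ when $\epsilon\le1/k$. The first stage applies Lemma 5. Choosing one element from each part gives a representative set $X$ of size $\mathcal O_\ell(M)$.

The second stage finds the piercing numbers of all subsets of $X$ of size at most $t+1$. The difference of two candidate piercing functions has at most $2\ell$ terms. By Lemma 4, these numbers therefore determine the multiset $\{S_i\cap X\}$, and the partition then determines the supports. In parallel, we apply Lemma 2 to the collection from Lemma 6.

The total cost is
$$\tilde{\mathcal O}_\ell\big(k^2/M+M^{t+1}+M^uk/\epsilon\big).$$
If $M=1$, this is $\tilde{\mathcal O}_\ell(k/\epsilon)$. Otherwise $\ell\ge6$, so $u\ge2$ and $M\le2k^{1/3}$. As $t\le u+1$, the middle term is absorbed by the last one. The other two terms are $\mathcal O_\ell(\Phi)$.

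*Theorem 1 for $\epsilon\le k^{-t}$.* Run the algorithm of Sec. 4.3 with precision $\epsilon_1=\frac12\sqrt{k^t\epsilon}$, and then apply Lemma 3. The cost is $\tilde{\mathcal O}_\ell(k^{t+1}/\epsilon_1+k\epsilon_1/\epsilon)=\tilde{\mathcal O}_\ell(\Phi)$.

*Theorem 3.* Put $r'=\min(r,\lfloor\log(1/\epsilon)\rfloor)$ and use Lemma 3 to reach precision $\epsilon^{i/r'}$ at stage $i$. The bound follows from $\epsilon^{-1/r'}\le4\epsilon^{-1/r}$. □

## 5 Lower bounds

Fix an $r$-stage algorithm that solves Problem 1 with at most $q\ge1$ queries. We will assume
$$\delta\le\big(\epsilon/(qk\ell)\big)^{2r}.\tag{4}$$
In Theorems 1, 2 and 3 there is nothing to prove unless $q$ is at most $k^2/\epsilon$, $k^{t+1}/\epsilon$ and $k\ell^3/\epsilon$, respectively. In those cases the stated conditions on $\delta$ imply (4).

Put $\rho=1/\lceil2qk\ell/\epsilon\rceil$, and draw $\lambda$ uniformly from $[\rho^r/4,\rho^r/2]$.

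### 5.1 Blocks of cancelling vectors

**Definition 2** (Block). Take an *anchor* coordinate $o$, a *body* $V$ of $d$ coordinates, and $s\ge1$ pairs of *tags* $\{a_{i,0},a_{i,1}\}$, all disjoint. We require $\max(s,\log\ell)\le d\le k$. Draw $\boldsymbol\theta$ uniformly from $[1,2)^V$, independently of everything else, and put
$$\boldsymbol b_\sigma=\sqrt d\,\boldsymbol e_o+\boldsymbol\theta+\lambda\sum_{i=1}^s\boldsymbol e_{a_{i,\sigma_i}},\qquad\sigma\in\{0,1\}^s .$$
The *block of order $s$* consists of the vectors $(-1)^{|\sigma|}\boldsymbol b_\sigma/\|\boldsymbol b_\sigma\|_2$, where $|\sigma|=\sum_i\sigma_i$. A query $\boldsymbol x$ *opens* the block if
$$\max(|x_{a_{i,0}}|,|x_{a_{i,1}}|)>\|\boldsymbol x_V\|_\infty\quad\text{for every }i\in[s].$$

Since $\|\boldsymbol b_\sigma\|_2^2\le6d$, all non-zero entries have magnitude at least $\lambda/\sqrt{6k}$. By (4), this is at least $\delta$.

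**Lemma 7** (Cancellation). *Suppose the family contains one or more blocks. With probability at least $1-\epsilon$, the following holds for every query $\boldsymbol x$ of the algorithm and every block: if $\boldsymbol x_V\ne0$ and $\boldsymbol x$ does not open the block, then the block contributes $0$ to $\mu(\boldsymbol x)$. This remains true if the supports are given.*

The *ideal oracle* replaces all such contributions by $0$. Its response depends on the parameter $\boldsymbol\theta$ of a block only when the query opens that block.

We compare oracles by generating each response from a uniform variable $\omega\in[0,1]$, answering $1$ when $\omega\le(1+\mu(\boldsymbol x)/\ell)/2$. With common variables $\omega$, two runs coincide as long as the two versions of $\mu$ agree on the queries asked. Passing to the ideal oracle therefore changes the success probability by at most $\epsilon$.

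**Lemma 8** (Volume). *Fix $\lambda$ and a list of $\ell$ vectors. The set of $\boldsymbol\theta$ for which some listed vector is within distance $\epsilon$ of $\boldsymbol b_0/\|\boldsymbol b_0\|_2$ has volume at most $(125\epsilon)^d$.*

As in [7], we compare this volume with a count of cells. Define the increasing concave function $\psi(a)=\min(a,\,1+\ln(1+a))$. The number of open cells cut out by $h$ hyperplanes in $\mathbb R^d$ is at most
$$\min\left(2^h,\binom{h+d}{d}\right)\le e^{d\psi(h/d)}.\tag{5}$$

### 5.2 Information gained at each stage

**Lemma 9.** *Let $N=\lfloor k/2\rfloor$, $1\le s\le t$, $d=2(N-s)$, and $1\le m\le\min\big(\ell/2^s,\binom Ns\big)$. Put $A=3\cdot2^sq/(m^3d)$. Then there are $\alpha_1,\dots,\alpha_r\ge0$ with*
$$\sum_i\psi(\alpha_i)\ge L-8,\qquad\sum_i\alpha_i\le A,$$
*even if the supports are given. If they are not given, then also $\alpha_1\le Am/\binom Ns$.*

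Note that (1) gives $N\ge2t$, so $d\ge N\ge k/3$.

*Proof.* **The family.** Fix an anchor and $N$ pairs of coordinates. Choose distinct $s$-subsets $P_1,\dots,P_m$ of $[N]$ uniformly at random. Block $j$ has the pairs in $P_j$ as tags and the other $N-s$ pairs as its body. All supports are distinct and have size $2N-s+1\le k$, so none contains another.

Complete the family with $\ell-m2^s$ fixed coordinate vectors on fresh coordinates. The algorithm can simulate their responses itself. We may thus assume that the oracle samples only from the blocks, while the output is a list of $\ell$ vectors. Pass to the ideal oracle. The success probability is then at least $1-1/n-\epsilon\ge1-2/L$.

Give each pair the larger of its two magnitudes in a query. The query opens block $j$ exactly when the pairs in $P_j$ are strictly larger than all other pairs. So it opens at most one block. If it opens block $j$, it is non-zero on the body of every other block, and those blocks contribute $0$. The response then has mean
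$$\nu=F/(m2^s)\in[-1/m,1/m],$$
where $F$ is the contribution of block $j$.

**Information required.** Information is measured in nats. Let $\Theta$ collect the parameters of the $m$ blocks. Let $Z$ collect $\lambda$, the sets $P_j$ and the algorithm's coins, and let $Y$ collect all responses.

If $\Theta$ were independent of $(Z,Y)$, Lemma 8 would bound the success probability by $(125\epsilon)^{md}$. Data processing applied to the success event gives
$$I(\Theta;Y\mid Z)\ge(1-2/L)\,md\,(L-\ln125)-\ln2\ge md(L-8).\tag{6}$$

**Information received.** Put $\eta=\min(1,3/m^2)$. For any distribution of $F$, the response $y$ satisfies
$$I(F;y)\le\eta H(F).\tag{7}$$
This is trivial for $m=1$. For $m\ge2$, let $F'$ be an independent copy of $F$. Bounding relative entropy by the $\chi^2$-divergence gives
$$I(F;y)\le\frac{\operatorname{Var}\nu}{1-(\mathbf E\nu)^2}\le\frac43\cdot\frac2{m^2}\Pr\{F\ne F'\}\le\frac3{m^2}H(F).$$

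Condition on $Z$ and on the responses before stage $i$. The queries of stage $i$ are now fixed, and those that open no block carry no information about $\Theta$.

For the others we use the comparison with an erasure channel from [10]. Replace their responses, one at a time, by a variable that shows $F$ with probability $\eta$ and is otherwise erased. Given all the other current observations, the old response carries at most $\eta$ times the conditional entropy of $F$, by (7). The new variable carries exactly that much. Hence no replacement decreases the information about $\Theta$.

Let $R_j$ count the unerased values for block $j$. They are constant on the cells of at most $2^sR_j$ hyperplanes in the parameter space of that block. The conditional law of $\Theta$ has a density, so (5) bounds the information by $\sum_j\mathbf E\,[d\psi(2^sR_j/d)]$.

Let $O_i$ be the expected number of queries of stage $i$ that open a block. Averaging over the conditioning and applying Jensen's inequality, stage $i$ contributes at most $md\,\psi(\alpha_i)$, where $\alpha_i=\eta2^sO_i/(md)$. The chain rule, (6) and $\sum_iO_i\le q$ give the first two claims.

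If the supports are not given, the first-stage queries are independent of the sets $P_j$. Each such query opens a block with probability at most $m/\binom Ns$, which gives the last claim. □

### 5.3 Proofs of the lower bounds in Theorems 2 and 3

For Theorem 2, apply Lemma 9 with $r=m=1$ and $s=t$. It gives $\alpha_1\ge e^{L-9}-1=\Omega(1/\epsilon)$, and therefore
$$q=\Omega\left(2^{-t}\binom Nt\frac d\epsilon\right).$$
Now use $\binom Nt\ge(k/(3t))^t$.

For Theorem 3, we have $s\le t$ because $2^t\binom Nt\ge4^t>\ell$. Take $m=\lfloor\ell/2^s\rfloor$, which is at most $\binom Ns$. The two upper bounds on $\psi$, together with concavity, give
$$A\ge\max\Big(L-8,\ r\big(e^{(L-8)/r-1}-1\big)\Big)=\Omega\big(r(e^{L/r}-1)\big).$$
For the last step, use the first expression when $L/r\le10$ and the second otherwise. Finally, $q=Am^3d/(3\cdot2^s)=\Omega(16^{-s}k\ell^3A)$. □

### 5.4 Proof of the lower bound in Theorem 1

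Lemma 9 with $r=2$, $m=1$ and $s=t$ gives
$$\Big(1+A\big/\tbinom Nt\Big)(1+A)\ge e^{-10}/\epsilon .$$
Considering separately $A\le\binom Nt$ and $A>\binom Nt$, we obtain
$$q=\Omega_\ell\Big(k\min\big(1/\epsilon,\sqrt{k^t/\epsilon}\,\big)\Big).$$
This is the claim for $\epsilon\le1/k$.

Now let $\epsilon>1/k$ and $\ell\ge6$, so that $u\ge2$. Since $\Phi\le k^2$, we may assume that $k$ is large in terms of $\ell$. Put $M=\lceil(k\epsilon)^{1/(u+1)}\rceil$, and suppose that $q\le c\Phi$ for a small $c=c(\ell)>0$. Then
$$q\le2ck^2/M,\qquad q\le cM^uk/\epsilon.\tag{8}$$

**The family.** Fix an anchor $o$. On a fixed set of other coordinates, assign the following roles by a uniformly random bijection:

- a set $W$ of size $\lfloor k/2\rfloor$;
- a set $D$ of $M$ *decoys*;
- $u$ pairs of tags, with union $T$;
- $u-1$ pairs of *markers*.

The *main block* has order $u$, body $W\cup D$, tags $T$ and parameter $\boldsymbol\theta$. Write $d=|W|+M$.

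Next, let $\boldsymbol b'_\tau$, $\tau\in\{0,1\}^{u-1}$, be the vectors of Definition 2 with body $W$, the markers as tags, and an independent parameter $\boldsymbol\theta'$. The *mask* consists of the normalized vectors $(-1)^{|\tau|}(\boldsymbol b'_\tau+\lambda\boldsymbol 1_T)$, where $\boldsymbol 1_T$ is the indicator vector of $T$.

Together these are $3\cdot2^{u-1}\le\ell$ vectors. Complete the family with fixed coordinate vectors on fresh coordinates. Their contribution to $\mu$ is a known function, which we omit.

All vectors are $k$-sparse for large $k$, and their non-zero entries have magnitude at least $\lambda/\sqrt{6k}\ge\delta$. Within the main block, and within the mask, the supports are distinct and of equal size. Only main vectors contain decoys, and only mask vectors contain markers. So Assumption 1 holds.

**The first stage.** Put $C=D\cup T$ and
$$\mu'(\boldsymbol x)=\sum_\tau\mathrm{sign}\langle\boldsymbol x,(-1)^{|\tau|}\boldsymbol b'_\tau\rangle .$$
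We claim that, except with probability $2\epsilon+\mathcal O_\ell(c)$, the conclusion of Lemma 7 holds for the main block and every first-stage query satisfies
$$\mu(\boldsymbol x)=\mu'(\boldsymbol x)+2^u\,\mathbb 1\{\boldsymbol x\text{ vanishes on }\{o\}\cup W\cup C\}.\tag{9}$$
The right-hand side depends neither on $\boldsymbol\theta$ nor on the assignment of roles inside $C$.

Call a decoy, tag or marker $v$ *high* for $\boldsymbol x$ if $|x_v|>\|\boldsymbol x_W\|_\infty$. First-stage queries are independent of the assignment. By symmetry, two specified roles are both high with probability at most $1/\binom{|W|+2}2$. Hence, except with probability
$$q\cdot2u(M+4u)\Big/\binom{|W|+2}2=\mathcal O_\ell(c),$$
no first-stage query has a high tag together with another high coordinate.

For each first-stage query with $\boldsymbol x_W\ne0$, we also require
$$\min\big(|\langle\boldsymbol x,\boldsymbol b'_\tau\rangle|,\ |\langle\boldsymbol x,\boldsymbol b'_\tau+\lambda\boldsymbol 1_T\rangle|\big)>2u\lambda\|\boldsymbol x_W\|_\infty\quad\text{for all }\tau.\tag{10}$$
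Condition on all entries of $\boldsymbol\theta'$ except one at which $|x_v|$ is largest. Each inner product then violates (10) with probability at most $4u\lambda$. The total failure probability is at most $4u\lambda q\ell\le\epsilon$.

On these events, we check (9) in four cases.

1. *$\boldsymbol x_W\ne0$ and no tag is high.* The main block is not opened and contributes $0$. By (10), adding $\lambda\boldsymbol 1_T$ changes no sign, so the mask contributes $\mu'(\boldsymbol x)$.

2. *$\boldsymbol x_W\ne0$ and one tag is the only high coordinate.* Since $u\ge2$, the main block is again not opened. No marker is high, so flipping $\tau_1$ changes each inner product in (10) by at most $2\lambda\|\boldsymbol x_W\|_\infty$. The terms therefore cancel in pairs, both in the mask and in $\mu'$. Both sides of (9) are $0$.

3. *$\boldsymbol x_W=0$ and no tag is high.* Here $\boldsymbol x_T=0$, so the mask contributes $\mu'(\boldsymbol x)$. All products $\langle\boldsymbol x,\boldsymbol b_\sigma\rangle$ are equal. Almost surely they vanish exactly when $x_o=0$ and $\boldsymbol x_D=0$. The main block contributes $2^u$ in that case and $0$ otherwise.

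4. *$\boldsymbol x_W=0$ and one tag $v$ is the only high coordinate.* The vectors containing $v$ are the whole mask and half of the main block. Since $\lambda$ is continuous, their inner products are almost surely non-zero. Each of these two groups cancels because $u\ge2$. The other half of the main block contributes $2^{u-1}\mathbb 1\{x_o=0\}$, which equals $\mu'(\boldsymbol x)$.

This proves the claim.

**The second stage.** Answer the first stage using the right-hand side of (9), and the second using the ideal oracle for the main block. The success probability is still at least
$$1-1/n-2\epsilon-\mathcal O_\ell(c)>1/2.$$

In this experiment, the roles inside $C$ remain uniformly distributed given $C$ and the second-stage queries. To open the main block, a query must make the tags of one of the $2^u$ transversals strictly larger than all decoys. This has probability at most $2^u/\binom{M+u}u$. By (8) and Markov's inequality, with probability at least $0.9$ only $\mathcal O_\ell(cd/\epsilon)$ queries open the block.

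Fix all randomness except $\boldsymbol\theta$, including the variables $\omega$, and suppose this bound holds. The output is constant on each cell of $h=\mathcal O_\ell(cd/\epsilon)$ hyperplanes. By (5) and Lemma 8, it is correct with probability at most
$$\big(e(1+h/d)\cdot125\epsilon\big)^d\le\big(125e\,(\epsilon+\mathcal O_\ell(c))\big)^d\le0.1$$
for small $c$. The overall success probability is at most $0.2$, a contradiction. □

## 6 Conclusion

For incomparable supports with small entries permitted, we determined the single-stage complexity for fixed $\ell\ge2$ and the two-stage complexity for fixed $\ell\ge6$, up to polylogarithmic factors. We also showed that the cubic dependence on $\ell$ in [9] is necessary when $k>\ell$, even with known supports.

Theorem 1 does not cover $\ell\le5$ with $\epsilon>1/k$, and its constants depend on $\ell$. It remains open to find the two-stage complexity for growing $\ell$, and the complexity of three or more stages with unknown supports. Our examples use small entries and nearly opposite vectors, so the optimal dependence on $\delta$ is also open.

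## References

[1] J. Acharya, A. Bhattacharyya, and P. Kamath. Improved bounds for universal one-bit compressive sensing. *ISIT*, 2017.

[2] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inf. Theory*, 2017.

[3] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[4] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European J. Combin.*, 1983.

[5] V. Gandikota, A. Mazumdar, and S. Pal. Recovery of sparse linear classifiers from mixture of responses. *NeurIPS*, 2020.

[6] V. Gandikota, A. Mazumdar, and S. Pal. Support recovery of sparse signals from a mixture of linear measurements. *NeurIPS*, 2021.

[7] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.

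[8] X. Li and A. Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176, 2026.

[9] N. Polyanskii. On learning sparse vectors from mixture of responses. *NeurIPS*, 2021.

[10] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[11] R. Roth and G. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM J. Comput.*, 1991.

[12] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## A Supplementary Material

### A.1 Proof of Lemma 3

By Assumption 1, $S_i$ is the only support disjoint from $I=[n]\setminus S_i$. So (2) gives $\mathrm{sign}\langle\boldsymbol x,\boldsymbol\beta^{(i)}\rangle$ for any $\boldsymbol x$ at the cost of two evaluations. Lemma 1 now gives the first claim.

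For the second, we rescale around the current estimate, in the spirit of [2]. Work in $\mathbb R^{S_i}$ with the unknown vector $\boldsymbol\beta$ and its estimate $\hat{\boldsymbol\beta}$. Then $\boldsymbol\beta$ is a positive multiple of $\hat{\boldsymbol\beta}+\boldsymbol w$, where $\boldsymbol w\perp\hat{\boldsymbol\beta}$ and $\|\boldsymbol w\|_2\le2\epsilon_1$.

Let $G$ be the symmetric map that fixes $\hat{\boldsymbol\beta}$ and multiplies its orthogonal complement by $1/\epsilon_1$. The query $G\boldsymbol x$ returns the sign of $\langle\boldsymbol x,\boldsymbol\gamma\rangle$, where $\boldsymbol\gamma$ is the normalization of $\hat{\boldsymbol\beta}+\boldsymbol w/\epsilon_1$. Use Lemma 1 to find $\boldsymbol\gamma$ within $c\epsilon/\epsilon_1$, for a small constant $c$.

We have $\langle\boldsymbol\gamma,\hat{\boldsymbol\beta}\rangle\ge1/\sqrt5$. The map $\boldsymbol y\mapsto\boldsymbol y/\langle\boldsymbol y,\hat{\boldsymbol\beta}\rangle-\hat{\boldsymbol\beta}$ is therefore $\mathcal O(1)$-Lipschitz near $\boldsymbol\gamma$, and it sends $\boldsymbol\gamma$ to $\boldsymbol w/\epsilon_1$. This gives $\boldsymbol w$, and after normalization $\boldsymbol\beta$, within $\mathcal O(c\epsilon)$. □

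### A.2 Proof of Lemma 5

Draw $\mathcal O(k^2\ell^2M^{-1}\log n)$ sets $J$ of density $p=1/(2k\ell)$ and find their piercing numbers. As in Sec. 4.3, with high probability they reveal $U$ and isolate each of its elements. This gives all degrees.

Two coordinates $v,v'\in U$ are twins exactly when
$$\mathrm{pir}(\{v\})=\mathrm{pir}(\{v'\})=\mathrm{pir}(\{v,v'\}).$$
Join $v$ and $v'$ if some $J$ has $J\cap U=\{v,v'\}$ and this test succeeds. Output the connected components.

Consider a class of at least $M$ twins, and a subset of it of size $j\ge1$ containing at most half of the class. One set $J$ produces an edge leaving this subset with probability at least $jMp^2/4$. So the probability that no edge leaves it is at most $n^{-Kj}$, for a constant $K$ as large as we wish. There are at most $n^j$ such subsets in all classes together.

By the union bound, with high probability every class of size at least $M$ is connected. There are at most $2^\ell$ classes, and each then gives at most $M$ components. □

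### A.3 Proof of Lemma 7

Condition on everything except the parameters of the blocks, including the algorithm's coins and the indices sampled by the oracle. Let $\Theta^{[i]}$ be obtained by rounding all parameters down to multiples of $\rho^i$. Since $1/\rho$ is an integer, $\Theta^{[i]}$ determines $\Theta^{[i-1]}$, and $\Theta^{[0]}$ is constant.

Consider an auxiliary run in which stage $i$ is answered using $\Theta^{[i]}$. Its queries at stage $i$ are functions of $\Theta^{[i-1]}$. Given $\Theta^{[i-1]}$, the true parameters are independent and uniform on intervals of length $\rho^{i-1}$.

Take a query $\boldsymbol x$ of stage $i$ and a block with $\boldsymbol x_V\ne0$. Varying only the entry of $\boldsymbol\theta$ at which $|x_v|$ is largest shows that
$$|\langle\boldsymbol x,\boldsymbol b_\sigma\rangle|>k\rho^i\|\boldsymbol x_V\|_\infty\tag{11}$$
fails with probability at most $2k\rho$. Thus (11) holds for all such queries and vectors, except with probability $2k\rho q\ell\le\epsilon$.

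Rounding changes an inner product by at most the right-hand side of (11). On this event, the auxiliary run therefore coincides with the real one.

If $\boldsymbol x$ does not open the block, both tags of some pair have magnitude at most $\|\boldsymbol x_V\|_\infty$. Flipping the corresponding bit of $\sigma$ changes $\langle\boldsymbol x,\boldsymbol b_\sigma\rangle$ by at most $2\lambda\|\boldsymbol x_V\|_\infty\le\rho^r\|\boldsymbol x_V\|_\infty$. By (11), the inner product stays non-zero and keeps its sign, while $(-1)^{|\sigma|}$ changes. The contributions cancel in pairs. □

### A.4 Proof of Lemma 8

Suppose $\boldsymbol\theta$ and $\boldsymbol\theta'$ give normalized vectors $\boldsymbol\beta$ and $\boldsymbol\beta'$ within $\epsilon$ of the same listed vector. We have $\boldsymbol\theta/\sqrt d=\boldsymbol\beta_V/\beta_o$, $\beta_o\ge1/\sqrt6$ and $\|\boldsymbol\theta'\|_2\le2\sqrt d$. Therefore
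$$\frac{\|\boldsymbol\theta-\boldsymbol\theta'\|_2}{\sqrt d}\le\frac{\|\boldsymbol\beta_V-\boldsymbol\beta'_V\|_2+2|\beta_o-\beta'_o|}{\beta_o}\le6\sqrt6\,\epsilon<15\epsilon .$$
Each listed vector thus accounts for a subset of a ball of radius $15\epsilon\sqrt d$. Such a ball has volume at most $(15\sqrt{2\pi e}\,\epsilon)^d\le(62\epsilon)^d$. The list has $\ell\le2^d$ members, which gives the bound. □
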